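# Sparse Liftings of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lovász and Pak proved that the best stopping-rule mixing time of a lifting of a finite irreducible Markov chain is $\Theta(\mathcal C)$, where $\mathcal C$ is a multicommodity flow parameter. Their lifting contains a separate path for every pair of states. We show that far smaller liftings suffice.

For the simple random walk on any connected graph with $m$ edges, and $0<\varepsilon\le1/2$, splitting each edge into $O_\varepsilon(m^\varepsilon)$ copies gives mixing time $O(\mathcal C\log(1/\varepsilon))$. Splitting each edge into $\operatorname{polylog}m$ copies gives $O(\mathcal C\log\log m)$. The same time bounds hold for every time-reversible chain with $m$ transitions, with liftings of size $O_\varepsilon(m^\varepsilon W)$ and $W\operatorname{polylog}m$ respectively. Here $W=\min(1/Q_0,\,m\lceil\mathcal C\rceil)$, and $Q_0$ is the smallest positive ergodic flow. Without reversibility, size $O_\varepsilon(m^\varepsilon W)$ gives mixing time $O(\mathcal C/\varepsilon)$. In contrast, there are graphs on $n$ nodes for which a budget of $\operatorname{polylog}n$ copies per *node* forces a loss of a factor $\Omega(\sqrt{\log n}/\log\log n)$.

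## 1 Introduction

A lifting of a Markov chain replaces each state by several copies, in such a way that merging the copies gives back the original stationary flow. The copies act as memory, and Diaconis, Holmes and Neal [4] found that a little memory can speed up mixing considerably. Chen, Lovász and Pak [3, Theorem 3.2] determined how far this can go. They proved that the mixing times $\widehat{\mathcal H}$ of the liftings of a chain satisfy

$$\tfrac12\,\mathcal C\le\inf\widehat{\mathcal H}\le144\,\mathcal C, \tag{1}$$

where $\mathcal C$ measures the congestion and path length needed to route flow between all pairs of states.

The upper bound places no limit on the *size* of the lifting, that is, its number of nonzero transition probabilities. The size is the amount of data to be stored. It is also the cost of one round when the lifting is used for distributed averaging [8].

**Example 1.1** For the random walk on a path with $n$ nodes, $\mathcal C=\Theta(n)$. The general construction behind (1) has size $\Omega(n^3)$ here. Yet a walk that only remembers its direction of travel has size $O(n)$ and mixes in time $O(n)$ [3, 4].

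The closest earlier work on this discrepancy is by Jung, Shah and Shin [8, Theorem 3]. They route only the pairs that are adjacent in an expander. For a chain with $n$ states, size $m$ and conductance $\Phi$, they obtain size $O^*(m/\Phi)$ and mixing time $O^*(1/\Phi)$, where $O^*$ hides powers of $\log n$. This gives up the constant factor in (1), and the size bound in Example 1.1 is still quadratic. Efficient liftings are also known for special chains [5, 7]. Relaxed notions of lifting, which need not obey (1), are studied in [2, 8]. We keep the original definitions of [3].

Our main result strengthens the upper bound in (1) to a tradeoff between size and time. For the simple random walk on any connected graph, and any $k$ above a fixed power of $\log m$, there is a lifting with at most $k$ copies of each edge and

$$\widehat{\mathcal H}=O\Big(\mathcal C\,\log\Big(2+\frac{\log m}{\log k}\Big)\Big).$$

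So for these walks the optimum in (1) is reached within a constant factor at size $O(m^{1+\varepsilon})$, for each fixed $\varepsilon>0$. It is reached within a factor $O(\log\log m)$ at size $m\operatorname{polylog}m$. Compared with [8], the factor $1/\Phi$ disappears from the size, and the loss in time drops from a power of $\log m$ to $\log\log m$.

For time-reversible chains with arbitrary weights we get the same time bound at size $kW$, where $W=\min(1/Q_0,m\lceil\mathcal C\rceil)$ and $Q_0$ is the smallest positive ergodic flow. For non-reversible chains we get this size too, with the weaker time bound $O(\mathcal C(2+\log m/\log k))$. We also show that it matters that the budget is counted in edges. A budget of $n^{1+o(1)}$ states does not always suffice for a constant factor, even for simple random walks.

The following informal example explains the double logarithm.

**Example 1.2** A lamplighter walks on a cycle of $t$ lamps and switches them on and off. Here $\mathcal C$ and $\log m$ both have order $t$. Suppose that every state is offered $k$ fixed tours of the whole cycle. A tour costs about $t$ steps and supplies only $\log k$ bits of randomness, so about $t/\log k$ tours are needed. Short trips are cheaper, but short trips in independent directions keep returning to the same lamps.

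A remedy is to use all scales. To randomize $2i$ lamps, randomize $i$ lamps, travel a distance of order $i$, and randomize $i$ more. The cost satisfies $T(2i)=2T(i)+O(i)$, so $T(t)=O(t\log t)$. On this graph one can do better by remembering a direction. The merit of the recursion is that it has an analogue in every time-reversible chain.

Several tools are borrowed. Attaching paths to a copy of the original chain is the method of [3], and thinning out these paths was proposed in [8]. We use routing through a random midpoint [14], random sampling of flow paths [12], and the minimax exchange between congestion and edge lengths [1, 11]. Our recursive step has the shape of the zig-zag product [13]. Trading an $n^\varepsilon$ overhead for a constant number of mixing rounds also occurs in the cut-matching game of [6]. The central new step is Lemma 3.6, which extracts from an optimal flow a set of states from which one can spread out quickly at all scales at once. Its greedy covering argument resembles one from ergodic theory [9].

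Section 2 sets up the definitions, section 3 states and proves the tradeoff, and section 4 contains examples and the lower bound.

## 2 Preliminaries

### 2.1 Mixing times

Let $M$ be an irreducible chain on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$ and ergodic flow $Q_{ij}=\pi_ip_{ij}$. Its digraph $G=(V,E)$ has an edge, possibly a loop, wherever $Q_{ij}>0$. The *size* of $M$ is $m=|E|$, and $Q_0=\min_{e\in E}Q_e$. Logarithms are natural unless a base is shown.

The *mixing time* $\mathcal H$ is the least number such that, from each starting state, some randomized stopping rule of mean length at most $\mathcal H$ stops with distribution exactly $\pi$. We use two standard facts [3, 10]. First, a rule $\Gamma$ of finite mean that starts from $\pi$ and stops with distribution $\pi$ leaves state $i$ an expected $\pi_i\mathsf E\Gamma$ times. The second is the fill-up lemma.

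**Lemma 2.1** *Suppose that from every state some rule of mean length at most $T$ stops with a distribution $\sigma\ge\theta\pi$. Then $\mathcal H\le T/\theta$.*

**Proof.** Run the rule and accept its outcome $y$ with probability $\theta\pi_y/\sigma_y$. Otherwise start again from $y$. Each round accepts with probability $\theta$, and the accepted state has law $\pi$. □

### 2.2 Liftings and flows

A *lifting* of $M$ is a finite irreducible chain $\widehat M$ with a map $f$ from its states onto $V$ such that $\widehat Q(f^{-1}(i),f^{-1}(j))=Q_{ij}$ for all $i,j$. States and edges of $\widehat M$ are said to lie *over* their images.

Paths in $G$ may repeat nodes and may have length zero. The *load* of a random path on an edge $e$ is the expected number of times it traverses $e$. Its *congestion* is the largest ratio of the load on $e$ to $Q_e$. A bound on the length of a random path is a bound on every outcome, unless we say "expected".

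The *flow parameter* $\mathcal C$ of [3] is the least number for which there are random $s$–$t$ paths $\beta_{st}$ with the following property. If $s,t$ are drawn independently from $\pi$, then the congestion of $\beta_{st}$, its expected length given $s$, and its expected length given $t$ are all at most $\mathcal C$. We have

$$1/2\le\mathcal C\le1/Q_0. \tag{2}$$

The first inequality comes from a source with $\pi_s\le1/2$, and the second from routing along simple paths.

### 2.3 Routers

We build liftings out of small automata. A *router* is a finite acyclic digraph whose nodes lie over nodes of $G$. Each arc is either a *step*, lying over an edge of $G$, or *idle*, joining two nodes over the same node of $G$. The arcs leaving any node other than a sink carry positive probabilities that sum to 1. One *input* node is designated over each $v$ in some subset of $V$.

A *run* from $v$ starts at the input over $v$ and follows random arcs until it reaches a sink. It projects to a random path in $G$, so it has a congestion once the law of $v$ is given. For a router $A$, we write $A(u,v)$ for the probability that a run from $u$ ends over $v$. The *length* of $A$ is the largest number of steps in a run.

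Fix numbers $\omega_e\ge1/2$ for $e\in E$; they are specified in (4) below. A router has *weight* at most $\lambda$ if

- it has at most $\lambda\omega_e$ steps over each edge $e$, and
- over each node of $G$, at most $\lambda$ of its nodes have an outgoing idle arc.

The *concatenation* $AB$ is formed from disjoint copies of $A$ and $B$ by identifying the sinks of $A$ over $v$ with the input of $B$ over $v$. Matrices multiply, while lengths and weights are subadditive. The *mixture* of several routers uses idle arcs to select one of them uniformly. Its weight is at most 1 plus the sum of their weights. An *identity* router has no arcs.

The next lemma adapts the construction of [3].

**Lemma 2.2** *Let $T\ge b\ge1$, with $T$ an integer, and let $\lambda\ge1$. Let $R$ be a router of weight at most $\lambda$ with an input over every node. Suppose that every run has between $2$ and $T$ steps, that the congestion from $\pi$ is at most $T$, and that*

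$$\pi_t/b\le R(s,t)\le b\pi_t\qquad(s,t\in V).$$

*Then $M$ has a lifting with at most $6\lambda^2\omega_e$ edges over each edge $e$, and with $\widehat{\mathcal H}\le24b^2T$.*

**Proof.** Start a run at $s\sim\pi$, and let $y_1,\dots,y_\ell$ be the heads of its steps. Its *record* is the sequence $s,y_1,\dots,y_{\ell-1},t$, where $t\in V$ is the node below $y_\ell$. Call the elements of $V$ *old*, and the router nodes that occur in records *new*. Once the record has reached a new node $y$, it continues as a run from $y$ conditioned to make another step, regardless of its past.

Let $F(x,y)$ be the probability that $y$ immediately follows $x$ in the record. Then $F$ is conserved at new nodes, and it vanishes on pairs of old nodes. It projects to the load $\Lambda_e\le TQ_e$ of the run. Put

$$\widehat Q_{xy}=\begin{cases}Q_{xy}-\Lambda_{xy}/(2T)&\text{if $x$ and $y$ are old,}\\ F(x,y)/(2T)&\text{otherwise.}\end{cases}$$

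This flow projects to $Q$. It is conserved at new nodes and on each fiber, hence also at old nodes. Old edges keep at least half their flow, and each new node lies on a record. So $\widehat Q$ defines an irreducible lifting, with $\pi_v/2\le\widehat\pi_v\le\pi_v$ for old $v$.

An edge of positive $F$ is determined by a step, a node from which the tail of that step is reached by zero or more idle arcs, and whether the step is the last one. Hence at most $2\lambda(\lambda+1)\omega_e+1\le6\lambda^2\omega_e$ edges lie over $e$.

From any state, the lifted walk reaches an old node within $T$ steps. At an old node it moves to a new node with probability at least $1/(2T)$, and it then traces the record of a run. Wait for one complete record. The walk is now at each old node $t$ with probability at least $\widehat\pi_t/b$. Make $j$ further steps, with $j$ uniform in $\{0,\dots,2T-1\}$, and stop. This rule has mean length at most $6T$. It stops at $y$ with probability at least

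$$\frac1{2Tb}\sum_{j<2T}\sum_{t\in V}\widehat\pi_t\widehat P^j(t,y)=\frac{\widehat\pi_y}{2Tb}\sum_{j<2T}(\widehat P^*)^j(y,V),$$

where $\widehat P^*$ is the time reversal of the lifted transition matrix $\widehat P$.

The reversed walk also reaches an old node within $T$ steps. The flow from new nodes into an old node $t$ is $(\pi R)_t/(2T)\le b\widehat\pi_t/T$. So the reversed walk leaves the old nodes with probability at most $b/T$ per step, and the last sum is at least

$$\sum_{i<T}(1-b/T)^i\ge T/(2b).$$

Lemma 2.1 now applies with $\theta=1/(4b^2)$. □

### 2.4 Tail bounds

Let $S$ be a sum of independent variables with values in $[0,b]$. For $x>0$ and $0<\epsilon\le1$, the Chernoff bounds give

$$\mathsf P(S\ge2\mathsf ES+xb)\le e^{-x},\qquad \mathsf P(|S-\mathsf ES|>\epsilon\,\mathsf ES)\le2e^{-\epsilon^2\mathsf ES/(3b)}. \tag{3}$$

## 3 Size and Mixing Time

Put

$$K=\lceil\mathcal C\rceil,\qquad W=\min\Big(\frac1{Q_0},\,mK\Big),\qquad \omega_e=\frac W2\Big(Q_e+\frac1m\Big). \tag{4}$$

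Then $m\le W\le mK$, $\omega_e\ge1/2$ and $\sum_e\omega_e=W$. By (2), $K\le2\mathcal C$ and $K\le2W$. For the simple random walk on a graph, with each edge counted in both directions, we have $W=m$ and $\omega_e=1$.

**Theorem 3.1** *There is an absolute constant $c$ with the following property. Let $M$ be a finite irreducible chain of size $m$ with at least two states. Let $k\ge(c\log m)^{25}$, and put*

$$\tau=2+\frac{\log m}{\log k}.$$

*Then $M$ has a lifting with at most $k\omega_e$ edges over each edge $e$, and hence of size at most $kW$, such that*

*(a) $\widehat{\mathcal H}=O(\mathcal C\tau)$;*

*(b) $\widehat{\mathcal H}=O(\mathcal C\log\tau)$ if $M$ is time-reversible.*

*The implied constants are absolute.*

In (b), the lifting itself need not be reversible. Taking $k=\max(m^\varepsilon,(c\log m)^{25})$ and $k=(c\log m)^{25}$ gives the two cases of most interest.

**Corollary 3.2** *For $0<\varepsilon\le1/2$, every such chain has a lifting of size $O_\varepsilon(m^\varepsilon W)$ with $\widehat{\mathcal H}=O(\mathcal C/\varepsilon)$. If the chain is time-reversible, the bound improves to $O(\mathcal C\log(1/\varepsilon))$. A time-reversible chain with $m\ge3$ also has a lifting of size $O(W\log^{25}m)$ with $\widehat{\mathcal H}=O(\mathcal C\log\log m)$.*

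Throughout the proof, $\kappa=\lfloor k^{1/25}\rfloor$. No implied constant depends on $c$. By taking $c$ large, we may therefore assume that $\kappa$ exceeds each of the quantities of order $O(\log m)$ that occur.

### 3.1 Terminals

Call an edge *thick* if $Q_e\ge1/(128W)$. We first reduce the problem to mixing among about $W/K$ points. A path of length $O(K)$ from each of these points costs only $O(W)$ edges in total.

**Lemma 3.3** *One can place $N$ terminals at nodes of $G$, several per node if necessary, where $N=\Theta(W/K)$ and $N\le4m$. The location $\nu$ of a uniformly random terminal has the following properties.*

*(a) There is a random path $\gamma$ on thick edges, of length and congestion $O(K)$, whose ends are independent with law $\nu$.*

*(b) There are routers $R_{\rm in}$ and $R_{\rm out}$ of length $O(K)$ and weight $O(1)$ such that, coordinatewise, $\pi R_{\rm in}=O(\nu)$ and $\nu R_{\rm out}=\Theta(\pi)$. Their congestions, from $\pi$ and from $\nu$ respectively, are $O(K)$.*

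**Proof.** For $s,t\in V$, choose $u\sim\pi$ and concatenate $\beta_{su}$ and $\beta_{ut}$. The expected length is at most $2K$. Let $\gamma_{st}$ be this path conditioned to have length at most $4K$, an event of probability at least $1/2$. For independent $s,t\sim\pi$, the congestion of $\gamma_{st}$ is at most $4K$.

*Case 1: $W=1/Q_0$.* All edges are thick. By integrality of circulations, there is an integer circulation $g$ with $\lfloor WQ_e\rfloor\le g_e\le\lceil WQ_e\rceil$. Then $WQ_e/2\le g_e\le2WQ_e$. Take an Euler tour that traverses each edge $e$ exactly $g_e$ times. It has $L\in[W/2,2W]$ positions, of which $\Theta(W\pi_v)$ are at $v$. Divide the positions into $N=\lceil L/K\rceil$ consecutive segments whose sizes differ by at most 1. Put a terminal at the first position of each segment.

The router $R_{\rm in}$ chooses a uniform tour position at its starting node and follows the tour to the next terminal. The router $R_{\rm out}$ chooses a uniform terminal at its starting node and follows the tour to a uniform position in that terminal's segment.

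Both routers need to remember only the current position. We decide whether a step is the last one when it is taken, so idle arcs leave only inputs. Each tour edge gives at most four steps, according to whether it is first and whether it is last in the run. Thus the weights are $O(1)$.

Each position is chosen with probability $\Theta(1/W)$, which gives the claims about $\pi R_{\rm in}$ and $\nu R_{\rm out}$. Each tour edge is used with probability $O(1/N)$, so the congestion is $O(W/N)=O(K)$.

To obtain $\gamma$, choose independent uniform terminals $a$ and $b$. Choose a uniform position $s$ in the segment of $a$, and a uniform position $t$ in the segment preceding that of $b$. Follow the tour from $a$ to $s$, then $\gamma_{st}$, then the tour from $t$ to $b$. The nodes at $s$ and $t$ are independent with laws $O(\pi)$, so the congestion is $O(K)$.

*Case 2: $W=mK$.* For independent $s,t\sim\pi$, the path $\gamma_{st}$ uses an edge that is not thick with probability at most $4Km/(128W)=1/32$. Call $v$ *good* if, for $u\sim\pi$, each of $\gamma_{vu}$ and $\gamma_{uv}$ does so with probability at most $1/4$. By Markov's inequality the good nodes have measure at least $3/4$. Put $\lfloor4m\pi_v\rfloor$ terminals at each good node $v$. Then $2m\le N\le4m$ and $\nu\le2\pi$.

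For independent $s,t\sim\nu$, let $\gamma$ be the concatenation of $\gamma_{su}$ and $\gamma_{ut}$, with $u\sim\pi$. For each pair $s,t$ separately, condition it to use only thick edges. This event has probability at least $1/2$, so (a) holds.

For $R_{\rm in}$, consider $\gamma_{st}$ with independent $s\sim\pi$ and $t\sim\nu$. The router remembers the current node and the number of steps made. Given these, it chooses the next edge, and whether that edge is the last, with the same conditional law as the path. Paths of length zero become idle arcs.

By induction on time, the router has the same loads and the same final distribution as the path. It has at most $8K\le16\omega_e$ steps over each edge $e$. Define $R_{\rm out}$ in the same way, with $s\sim\nu$ and $t\sim\pi$. □

### 3.2 Sampling paths

Put $N_1=\kappa^3N$. A distribution on $V$ is *coarse* if its nonzero values are at least $1/N_1$. In particular, $\nu$ is coarse.

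For coarse $\alpha$ and $\beta$, we write $A:\alpha\to\beta$ if the router $A$ has inputs over the support of $\alpha$ and, for some $\theta$,

$$e^{-\theta}\beta\le\alpha A\le e^{\theta}\beta.$$

The least such $\theta$ is the *error* of $A$. The congestion of $A$ is then measured from $\alpha$. Errors are subadditive under concatenation. If their sum is at most $1/2$, the congestion of a concatenation is at most twice the sum of the congestions of its parts.

Let $\eta$ be a random path whose ends have laws $\alpha$ and $\beta$. Define the *densities* of $A$ and $\eta$ by

$$\operatorname{den}A=\max_{u,v}\frac{A(u,v)}{\beta_v},\qquad \operatorname{den}\eta=\max_{u,v}\frac{\mathsf P(\eta\text{ goes from }u\text{ to }v)}{\alpha_u\beta_v},$$

with $u$ and $v$ in the respective supports. We always have $\operatorname{den}A\le N_1$ and $\operatorname{den}(AB)\le\operatorname{den}B$.

**Lemma 3.4** *Let $\eta$ be a random path on thick edges whose ends have coarse laws $\alpha$ and $\beta$. Suppose that its congestion is at most $L$, where $K\le L\le\kappa K$. Let $A:\alpha'\to\alpha$ and $B:\beta\to\beta'$, where $B$ has error at most $1/2$. Then there is a router $\sigma:\alpha\to\beta$, whose runs are outcomes of $\eta$ with cycles deleted, such that:*

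*(a) $\sigma$ has error at most $3/\kappa$, weight at most $\kappa^8$ and congestion at most $5L$;*

*(b) $\displaystyle\operatorname{den}(A\sigma B)\le8\operatorname{den}\eta+\frac{2\operatorname{den}A\,\operatorname{den}B}{\kappa^2N_1}$;*

*(c) if the ends of $\eta$ are independent and $A,B$ have density at most $10$, then $(A\sigma B)(x,z)\ge\beta'_z/8$ for all inputs $x$ and all $z$.*

We call such a router a *sample* of $\eta$.

**Proof.** Delete cycles from $\eta$. This preserves its ends and increases no load. Draw $n_0=\kappa^3N_1$ independent copies, the $i$-th going from $u_i$ to $v_i$, and let $n_u$ be the number that start at $u$. From $u$, the router $\sigma$ follows one of these $n_u$ paths, chosen uniformly. Each path has its own internal nodes, and a path of length zero is an idle arc.

We use $O(m^2)$ estimates below. By (3), each fails with probability at most $2e^{-\kappa/3}$, so some outcome satisfies all of them.

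The number of paths that start at $u$ is $(1\pm1/\kappa)n_0\alpha_u$, and the number that end at $v$ is $(1\pm1/\kappa)n_0\beta_v$. This gives the error bound. It also gives

$$\frac1{2n_0}\le\frac{\alpha_u}{n_u}\le\frac2{n_0}. \tag{5}$$

At most $2n_0LQ_e+\kappa$ of the paths use $e$. Since $NK=\Theta(W)$, this number is $O(\kappa^7)\omega_e$, which gives the weight bound. By (5), the load on $e$ is at most $4LQ_e+2/(\kappa^5N)$. Only thick edges are used, and for these $KQ_e=\Omega(1/N)$. So the load is at most $5LQ_e$, and (a) follows.

Fix $x$ and $z$ in the supports of $\alpha'$ and $\beta'$. Put $a(u)=A(x,u)/\alpha_u$ and $b(v)=B(v,z)/\beta'_z$. The mean of $a$ under $\alpha$ is 1, and the mean of $b$ under $\beta$ lies in $[1/2,2]$. We have

$$\frac{(A\sigma B)(x,z)}{\beta'_z}=\sum_i\frac{\alpha_{u_i}}{n_{u_i}}\,a(u_i)b(v_i).$$

By (5), this lies between $S/(2n_0)$ and $2S/n_0$, where $S=\sum_ia(u_i)b(v_i)$. The terms of $S$ are independent and at most $\operatorname{den}A\,\operatorname{den}B$. Also $\mathsf ES\le2n_0\operatorname{den}\eta$. Thus (3) gives

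$$S\le4n_0\operatorname{den}\eta+\kappa\operatorname{den}A\,\operatorname{den}B,$$

which proves (b). Under the hypotheses of (c), the terms are at most 100 and $\mathsf ES\ge n_0/2$. Then (3) gives $S\ge n_0/4$, which proves (c). □

### 3.3 General chains

Put $h=1+\log_\kappa N_1$. Since $N\le4m$, we have $h=O(\tau)=O(\log m)$. The next lemma turns a router that spreads out mass partially into one that mixes.

**Lemma 3.5** *Let $1\le p\le h$ and $T\ge K$. Suppose that $B:\nu\to\nu$ has density at most $N_1\kappa^{1-p}$, error at most $6p/\kappa$, weight at most $\kappa^{11}$, and length and congestion $O(T)$. Then $M$ has a lifting with at most $k\omega_e$ edges over each edge $e$, and with $\widehat{\mathcal H}=O(Th/p)$.*

**Proof.** Let $I\ge0$ be least with $2^Ip\ge h$. Put $B_0=B$ and

$$B_{i+1}=B_i\sigma_iB_i\qquad(0\le i\le I),$$

where $\sigma_i$ is the sample of $\gamma$ given by Lemma 3.4 with $B_i$ on both sides. The error of each $B_i$ is at most $2^i\cdot9p/\kappa\le36h/\kappa\le1/2$, so the lemma applies.

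Since $\operatorname{den}\gamma=1$, part (b) of that lemma gives by induction

$$\operatorname{den}B_i\le\max\big(10,\ N_1\kappa^{1-2^ip}\big).$$

Hence $B_I$ and $B_{I+1}$ have density at most 10. By part (c),

$$\nu_z/8\le B_{I+1}(x,z)\le10\nu_z$$

for all $x,z$ in the support of $\nu$.

Let $R$ consist of two steps of $M$ followed by $R_{\rm in}B_{I+1}R_{\rm out}$. By Lemma 3.3, $R(s,t)=\Theta(\pi_t)$ for all $s,t$. The router $B_{I+1}$ is a concatenation of $O(h/p)$ copies of $B$ and samples of $\gamma$. When $R$ starts from $\pi$, it enters $B_{I+1}$ with distribution $O(\nu)$. Thus $R$ has length and congestion $O(Th/p)$, and weight $O(h\kappa^{11})\le\kappa^{12}$. Apply Lemma 2.2, and note that $6\kappa^{24}\le k$. □

Taking $B$ to be the identity, with $p=1$ and $T=K$, proves Theorem 3.1(a).

### 3.4 Reversible chains

Now let $M$ be time-reversible. Reversing a random path then preserves its congestion, and the reverse of a thick edge is thick.

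If $N<\kappa^{18}$, then $h=O(1)$, and the argument above already gives $\widehat{\mathcal H}=O(K)$. Otherwise let $r=2^J\ge2$ be the largest power of 2 with

$$\kappa^{9r}\le N. \tag{6}$$

Then $r\le h\le18r+4$, and $J=O(\log\tau)$. We shall apply Lemma 3.5 with $p=r$ and $T=JK$.

A *length function* is a map $d:E\to[1,\infty)$ with $d_{ij}=d_{ji}$ and $\sum_eQ_ed_e\le3$. The $d$-length of a path is the sum of $d$ over the edges it traverses. A random path of congestion $L$ has expected $d$-length at most $3L$.

**Lemma 3.6** *For every length function $d$, there are a coarse distribution $\mu$ and random paths $\eta,\eta_0,\dots,\eta_{J-1}$ on thick edges, each of congestion $O(K)$, with the following properties.*

*(a) The path $\eta$ has length $O(K)$. Its ends are independent, with laws $\nu$ and $\mu$.*

*(b) Both ends of $\eta_j$ have law $\mu$. Every outcome of $\eta_j$ has $d$-length $O(2^jK/r)$, and*

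$$\operatorname{den}\eta_j\le N_1\kappa^{-2^{j+1}}.$$

**Proof.** Choose a uniform terminal at each end of $\gamma$, and call them $a$ and $b$. They are independent and uniform among all terminals. Choose $\rho=\Theta(K/r)$ so that $d(\gamma)\le r\rho$ with probability at least $3/4$.

*Cells.* The thick edges form a symmetric digraph, and by Lemma 3.3(a) all terminals lie in one of its components. Replace each edge $e$ of that component by $\lceil WQ_e\rceil\le129WQ_e$ parallel *strands*. Let $\gamma$ choose a uniform strand at each step. For some absolute constant $c_1\ge1$, each strand is then traversed an expected number of times at most $c_1/N$.

The strands have an Euler tour, of total $d$-length $O(W)$. Cut it greedily into *cells*. A *long* cell is a single strand of $d$-length greater than $\rho$. A *short* cell is a sequence of consecutive strands of total $d$-length at most $\rho$. Two successive cells together have $d$-length greater than $\rho$, so there are $O(1+W/\rho)=O(Nr)$ cells. Add a formal *start cell* and a formal *finish cell* for each terminal.

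To each cell $x$ we assign two nodes $x^-$ and $x^+$. For a long cell these are its tail and its head. For a short cell both are its first node. For a start or finish cell both are the location of the terminal.

Parametrize $\gamma$ by $d$-length, so that its strands occupy half-open intervals partitioning $[0,d(\gamma))$. Let $U$ be uniform in $[0,1)$ and independent of everything else. Let $Z_{-1}$ be the start cell of $a$. For $q\ge0$, let $Z_q$ be the cell of the strand at parameter $(q+U)\rho$, or the finish cell of $b$ if this parameter is at least $d(\gamma)$. For every cell $x$,

$$\mathsf P(x\text{ occurs among the }Z_q)\le c_1/N. \tag{7}$$

This is immediate for long, start and finish cells. For a short cell, a traversal of a strand over $e$ contains an expected $d_e/\rho$ of the parameters $(q+U)\rho$. These ratios sum to at most 1 over the cell, which gives (7).

Suppose that $q<q'$ and $Z_q\ne Z_{q'}$. Take the part of $\gamma$ strictly between the two selected strands, using the appropriate end of $\gamma$ for a start or finish cell. If either cell is short, extend this path along the tour inside that cell, in whichever direction is needed. The result is a path from $Z_q^+$ to $Z_{q'}^-$, which we call the *link* from $q$ to $q'$. Its $d$-length is at most $(q'-q+2)\rho$. A selected long strand is not part of the link.

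A link has congestion $O(K)$, even if $q$ and $q'$ depend on the outcome. Indeed, its middle part is a subpath of $\gamma$. Its extensions use only strands of cells that occur, so by (7) they add $O(WQ_e/N)=O(KQ_e)$ to the load on $e$.

*Fresh indices.* For $0\le j<J$, put

$$w_j(x,y)=\mathsf P\big(Z_q=x\text{ and }Z_{q+2^j}=y\text{ for some }-1\le q<r\big).$$

By (7), $\sum_yw_j(x,y)\le w$, where $w=(r+1)c_1/N$. Say that $y$ is *$j$-near* $x$ if $y=x$ or

$$w_j(x,y)>w\,\kappa^{-4\cdot2^j}.$$

At most $\kappa^{4\cdot2^j}$ cells are $j$-near any given cell. Call an index $q$ with $-1\le q<r$ *fresh* if, for every $j<J$, the cell $Z_{q+2^j}$ is not $j$-near $Z_q$.

We claim that a fresh index exists with probability at least $1/2$. Suppose that there is none and that $d(\gamma)\le r\rho$. Starting at index $-1$, we can repeatedly jump from $q$ to some $q+2^j$ whose cell is $j$-near $Z_q$. Stop at the first index that is at least $r$. Its cell is the finish cell of $b$, and the jump sizes sum to at most $2r$.

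There are fewer than $2^{2r}$ possible sequences of jump sizes. From a given start cell, each sequence allows at most $\kappa^{8r}$ final cells. Hence $b$ lies in a set that depends only on $a$ and, by (6), has size at most

$$4^r\kappa^{8r}\le N/4.$$

Since $b$ is uniform and independent of $a$, this has probability at most $1/4$. Also $\mathsf P(d(\gamma)>r\rho)\le1/4$, and the claim follows.

*Pruning.* On the event that a fresh index exists, let $q$ be the first one. Put $X=Z_q$ and $Y_j=Z_{q+2^j}$. These are $J+1\le r$ variables, each with $O(Nr)$ possible values.

We now shrink the event. Whenever one of these variables takes some value, within the remaining event, with positive probability less than $\delta$, discard the outcomes where it does so. Each value of each variable is discarded at most once. So for a suitable $\delta=\Theta(1/(Nr^2))$, the event that finally remains has probability at least $1/4$.

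Let $\mathsf P'$ denote conditioning on this event. Under $\mathsf P'$, every possible value of $X$ or of any $Y_j$ has probability at least $\delta$. By freshness,

$$\mathsf P'(X=x,\ Y_j=y)\le4w\,\kappa^{-4\cdot2^j}\qquad\text{for all }x,y. \tag{8}$$

Let $\mu$ be the law of $X^+$ under $\mathsf P'$. It is coarse, because $\delta\ge1/N_1$.

*The paths $\eta_j$.* Draw $Y_j$ from $\mathsf P'$. Then draw two outcomes from $\mathsf P'$, independently given this value of $Y_j$. Let $X$ and $\widetilde X$ be the cells at their first fresh indices. Follow the link of the first outcome from $X^+$ to $Y_j^-$. Then follow the link of the second outcome backwards, to $\widetilde X^+$. These links exist because freshness implies $Y_j\ne X$ and $Y_j\ne\widetilde X$. The resulting path is $\eta_j$.

Both ends of $\eta_j$ have law $\mu$, and its $d$-length is at most $2(2^j+2)\rho$. Its congestion is $O(K)$, since $\mathsf P'\le4\mathsf P$. By (8), the probability that $(X,\widetilde X)=(x,x')$ is

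$$\sum_y\frac{\mathsf P'(X=x,Y_j=y)\,\mathsf P'(X=x',Y_j=y)}{\mathsf P'(Y_j=y)}\le\mathsf P'(X=x)\,\mathsf P'(X=x')\,\frac{4w}{\delta^2}\,\kappa^{-4\cdot2^j}.$$

Here $4w/\delta^2=O(r^5N)\le\kappa^2N_1$. Summing over the cells with given nodes $x^+$ and $x'^+$, we obtain

$$\operatorname{den}\eta_j\le N_1\kappa^{2-4\cdot2^j}\le N_1\kappa^{-2^{j+1}}.$$

*The path $\eta$.* Draw an outcome from $\mathsf P'$, with starting terminal $a$. Draw a second outcome from $\mathsf P$, conditioned only to start at $a$. Follow the second path backwards from its end to $a$. Then follow the first path up to and including the strand at its first fresh index. If $X$ is short, continue inside that cell to $X^+$. If $X$ is a start cell, simply stop at $a$.

The starting point has law $\nu$ and is independent of the first outcome. The length is $O(K)$, since $d\ge1$. The law of $a$ is at most four times uniform, so the first part has congestion $O(K)$. The second part has congestion $O(K)$ by the argument used for links. □

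We can now carry out the recursion of Example 1.2.

**Lemma 3.7** *There is a router $B:\nu\to\nu$ with density at most $N_1\kappa^{1-r}$, error at most $6r/\kappa$, weight at most $\kappa^{11}$, and length and congestion $O(JK)$.*

**Proof.** First fix a length function $d$, and apply Lemma 3.6. Let $A_0:\mu\to\mu$ be the identity, and put

$$A_{j+1}=A_j\sigma_jA_j\qquad(0\le j<J),$$

where $\sigma_j$ is the sample of $\eta_j$ given by Lemma 3.4 with $A_j$ on both sides. The router $A_j$ is a concatenation of $2^j-1$ samples, so its error is at most $3r/\kappa\le1/2$.

We claim that $\operatorname{den}A_j\le N_1\kappa^{1-2^j}$. This holds for $j=0$. If it holds for $j$, then Lemma 3.4(b) gives

$$\operatorname{den}A_{j+1}\le8N_1\kappa^{-2^{j+1}}+2N_1\kappa^{-2^{j+1}}\le N_1\kappa^{1-2^{j+1}}.$$

Let $\sigma:\nu\to\mu$ be a sample of $\eta$, chosen with identities on both sides. Let $\sigma':\mu\to\nu$ be a sample of the reverse of $\eta$, chosen with $A_J$ on the left and the identity on the right. Put $B_d=\sigma A_J\sigma'$. Then

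$$\operatorname{den}B_d\le\operatorname{den}(A_J\sigma')\le8+2N_1\kappa^{-1-r}\le N_1\kappa^{1-r},$$

where the last step uses (6). The router $B_d$ is a concatenation of $r+1$ samples. So it has error at most $6r/\kappa$, weight at most $\kappa^9/2$, and congestion $O(rK)\le\kappa K$.

A run of $A_J$ passes through $2^{J-1-j}$ copies of $\sigma_j$, and each contributes $d$-length $O(2^jK/r)$. Thus each of the $J$ scales contributes $O(K)$ in total. Since $d\ge1$, the router $B_d$ has length $O(JK)$. Its two outer samples have congestion $O(K)$. So its expected $d$-length from $\nu$ is at most $c_2JK$, for an absolute constant $c_2$.

It remains to reduce the congestion from $O(rK)$ to $O(JK)$. Let $z_e(d)$ be the load of $B_d$ on $e$, divided by $Q_e$. For any probability vector $\varphi$ on $E$, the formula

$$d_{ij}=1+\frac{\varphi_{ij}+\varphi_{ji}}{Q_{ij}}$$

defines a length function. For this $d$ we have $\sum_e\varphi_ez_e(d)\le c_2JK$, because the sum is at most the expected $d$-length of a run of $B_d$.

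It follows that some finite convex combination of the vectors $z(d)$ has all coordinates below $2c_2JK$. Otherwise a hyperplane would separate their convex hull from the open set $\{z:z_e<2c_2JK\text{ for all }e\}$. Its normal would give a probability vector $\varphi$ with $\sum_e\varphi_ez_e(d)\ge2c_2JK$ for every $d$, a contradiction.

Draw $\kappa^2$ length functions independently from this combination. Since $z_e(d)\le\kappa K$, inequality (3) shows that the average of $z_e$ exceeds $4c_2JK+K$ with probability at most $e^{-\kappa}$. So some draw satisfies this bound on all $m$ edges.

Let $B$ be the mixture of the corresponding routers $B_d$. It has congestion $O(JK)$ and weight at most $1+\kappa^{11}/2\le\kappa^{11}$. It inherits the bounds on density, error and length. □

Apply Lemma 3.5 with $p=r$ and $T=JK$. Since $h=O(r)$, it gives

$$\widehat{\mathcal H}=O(JK)=O(\mathcal C\log\tau).$$

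This completes the proof of Theorem 3.1. □

## 4 More examples: walks on groups

**Example 4.1** Consider the simple random walk on the Cayley graph of a finite group of order $n\ge3$, with a symmetric generating set $S$. Let $\overline D$ be the average distance from the identity. Translating a shortest word for each group element gives $\mathcal C\le|S|\overline D$, and [3, Theorem 4.3] provides a lifting with mixing time of this order.

By Theorem 3.1(b), a polylogarithmic number of copies of each edge already gives

$$\widehat{\mathcal H}=O\big(|S|\,\overline D\log\log n\big).$$

For bounded $|S|$, such a walker carries only $O(\log\log n)$ bits in addition to its position.

When the degree is large, a budget of $k$ copies per node is much tighter than a budget of $k$ copies per edge. The next theorem shows that Theorem 3.1(b) fails under the tighter budget.

**Theorem 4.2** *Let $k\ge3$, let $L\ge3$ be odd, and put $D=\lceil L^2\log k\rceil$ and $n=L^D$. Consider the simple random walk on $\mathbb Z_L^D$ with generators $\{-1,1\}^D$. Then $\mathcal C\le L$, but every lifting with at most $kn$ states has $\widehat{\mathcal H}\ge L^2/50$.*

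**Proof.** In each coordinate independently, choose a uniform sign $\epsilon$ and a uniform $u\in\{1,\dots,L\}$. Make $u$ steps in direction $\epsilon$, followed by $L-u$ steps in direction $-\epsilon$. The total displacement is $2\epsilon u$ modulo $L$, which is uniform. Each of the $L$ step vectors is uniform on $\{-1,1\}^D$. From a uniform starting point, this gives a path with independent uniform ends, and with length and congestion $L$. Hence $\mathcal C\le L$.

Take a lifting with at most $kn$ states. Let $\widehat X$ be a stationary state, $X$ its projection, and $\xi\in\{-1,1\}^D$ the next projected step. Since the lifting projects to $Q$, the vector $\xi$ is uniform and independent of $X$. Writing $I$ for mutual information and $\operatorname{Ent}$ for entropy, we get

$$\sum_{i=1}^DI(\widehat X;\xi_i)\le I(\widehat X;\xi)=I(\widehat X;\xi\mid X)\le\operatorname{Ent}(\widehat X)-\operatorname{Ent}(X)\le\log k.$$

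Let $v(x)=\mathsf E(\xi\mid\widehat X=x)$. Pinsker's inequality gives $I(\widehat X;\xi_i)\ge\frac12\mathsf E\,v_i(\widehat X)^2$. Hence $\mathsf E\|v(\widehat X)\|_2\le\sqrt{2\log k}$.

Start at $\widehat X_0\sim\widehat\pi$, and apply an optimal stopping rule $\Gamma$ from the state $\widehat X_0$ to $\widehat\pi$. The final state is independent of the initial one, and $\mathsf E\Gamma\le\widehat{\mathcal H}$. The integer vector $Z=\sum_{t<\Gamma}\xi_t$ is therefore uniform modulo $L$. Consequently

$$\mathsf E\|Z\|_2\ge\frac{\mathsf E\|Z\|_1}{\sqrt D}\ge\sqrt D\,\frac{L^2-1}{4L}\ge\frac29L\sqrt D.$$

On the other hand, $Z-\sum_{t<\Gamma}v(\widehat X_t)$ is a stopped martingale, with mean square norm at most $D\widehat{\mathcal H}$. The rule leaves each state $x$ an expected $\widehat\pi_x\mathsf E\Gamma$ times, so

$$\mathsf E\sum_{t<\Gamma}\|v(\widehat X_t)\|_2\le\widehat{\mathcal H}\sqrt{2\log k}.$$

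Combining these bounds and dividing by $\sqrt D$, we obtain

$$\frac{2L}9\le\sqrt{\widehat{\mathcal H}}+\frac{\sqrt2\,\widehat{\mathcal H}}L.$$

This fails if $\widehat{\mathcal H}<L^2/50$. □

In this example $\log n/\log k=\Theta(L^2\log L)$, and the loss against $\mathcal C$ is at least $L/50$. Fixing a large $L$ and letting $k$ grow shows that no budget of $n^{1+o(1)}$ states achieves $O(\mathcal C)$ on all graphs. Taking $k$ to be a large fixed power of $L$ shows that a budget of $n\operatorname{polylog}n$ states can lose a factor $\Omega(\sqrt{\log n}/\log\log n)$. On the same graphs, polylogarithmically many copies of each edge lose only $O(\log\log n)$.

## 5 Concluding remarks

We do not know whether the factor $\log\log m$ is necessary at size $m\operatorname{polylog}m$ for simple random walks. Theorem 4.2 does not decide this, since it counts states. The exponent 25 in Theorem 3.1 was chosen for convenience.

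Reversibility is used to travel backwards, above all along the second link of $\eta_j$. Whether the bound $O(\mathcal C\log\tau)$ holds for all chains is left open.

Finally, our construction starts from an optimal flow on an explicitly given graph. It shows that the resulting lifting can be kept small. The question raised in [3], of finding a good lifting for a chain that is given only implicitly, is not addressed here.
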